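# A Short Proof of Noise Tolerance for Cost-Sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit binary classification from labels that are flipped at class-dependent rates. Natarajan, Dhillon, Ravikumar and Tewari (2018) showed that minimizing a suitably weighted convex loss on such data controls a given cost-sensitive utility on clean data. Their proof combines a reduction between weighted 0-1 risks, the theory of calibrated asymmetric losses, and a Rademacher generalization bound. We give a short proof whose only imported result is Hoeffding's lemma. Calibration theory is replaced by one comparison: wherever a decision function has the wrong sign, we reset it to a score of fixed size and correct sign. The generalization bound comes from one supermartingale. The argument gives the optimal calibration function explicitly and halves the coefficient of the Rademacher complexity. We also recover the guarantee for unbiased surrogates, and show that two corrections to the printed statement are necessary.

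**Keywords:** class-conditional label noise, cost-sensitive learning, surrogate losses, calibration

## 1. Introduction

Training labels are often wrong, and one class may be mislabeled more often than the other. The two kinds of prediction error may also have different costs. A common response to both problems is to weight the classes differently in a convex loss, as biased SVM and weighted logistic regression do.

The theory of random label flips goes back to Angluin and Laird (1988). For class-dependent flips, Natarajan et al. (2013) justified weighting when the goal is accuracy. Natarajan et al. (2018), henceforth NDRT, extended this to utilities that are linear in the confusion matrix. Their central result, Theorem 18, bounds the clean utility deficit of the weighted empirical minimizer for every distribution and every convex Lipschitz loss with negative derivative at zero.

In this paper, we prove that theorem directly. Our contributions are as follows:

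1. We bound the clean utility deficit by the noisy excess surrogate risk through a single comparison of two decision functions (Lemma 4). No conditional risk is minimized, and no transform is convexified or inverted.
2. We prove the estimation bound in one pass over the sample (Lemma 2), in place of separate symmetrization, contraction and bounded-difference theorems.
3. We show that nothing is lost. Our calibration function is no larger than that of NDRT (Proposition 6), and their coefficient $4L$ becomes $2L$ (Theorem 5).
4. We recover their other two main results, Theorems 9 and 16 (Theorem 3 and Remark 7).

We state Theorem 18 in the form that its original proof supports. The approximation error is measured in the surrogate risk, although the printed formula shows the weighted 0-1 risk. We also display a bound $B$ on the variation of the loss, which the original concentration step tacitly takes to be 1. Without either correction, the theorem is false for every calibration function that tends to zero at the origin, including the one NDRT construct.

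Section 2 discusses earlier proofs, and Section 3 sets up the problem. Section 4 proves the estimation bound and applies it to unbiased surrogates. Section 5 proves the main theorem, which uses only Lemmas 1, 2 and 4. Section 6 gives the examples that force the two corrections.

## 2. Related Work

Zhang (2004) and Bartlett et al. (2006) relate excess surrogate risk to excess classification risk. Steinwart (2007) and Scott (2012) treat unequal costs. NDRT rely on Scott's analysis, which forms the gap between two optimal conditional risks, takes a biconjugate, and applies Jensen's inequality. Separate arguments show that the resulting transform is invertible for calibrated losses and that weighted convex losses are calibrated. Blanchard et al. (2016) use the same framework when the noise rates are unknown.

The closest antecedent of Lemma 4 is the convex case of Bartlett et al. (2006), in which the biconjugate can be dropped, together with the change of variables by which Steinwart and Scott handle weights. Our inequalities are affine minorants of the transform so obtained. We prove them directly for whole risks, so the transform itself is never needed. Mao et al. (2025) transfer power-type bounds to cost-sensitive losses, but take the unweighted bound as a hypothesis. Isolating the even part of a loss is an idea used for noisy labels by Patrini et al. (2016) and Lee and Barber (2021).

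The statement of Lemma 2 is standard (see Bartlett and Mendelson, 2002), as is centering the loss at a comparator. Its proof merges the one-coordinate contraction argument (Ledoux and Talagrand, 1991; Meir and Zhang, 2003) with the martingale method of McDiarmid (1989). The potential we use, an observed past plus a randomized future, is modeled on the relaxations of Rakhlin et al. (2012) in online learning. The weight $\alpha$ and the unbiased loss below are those of NDRT.

## 3. Preliminaries

Let $(X,Y)\sim D$ on $\mathcal X\times\{\pm1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. A measurable $f:\mathcal X\to\mathbb R$ predicts $\operatorname{sign}f(x)$, where $\operatorname{sign}0=-1$.

### 3.1 Class-conditional Noise

The observed label $\tilde Y$ equals $-Y$ with probability $\rho_Y$ given $(X,Y)$, and equals $Y$ otherwise. We assume $A_\rho:=1-\rho_{+1}-\rho_{-1}>0$. The learner receives $n$ independent copies $Z_i=(X_i,\tilde Y_i)$ of $Z=(X,\tilde Y)\sim D_\rho$. Thus

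$$\tilde\eta(x):=P(\tilde Y=1\mid X=x)=\rho_{-1}+A_\rho\,\eta(x).$$

### 3.2 Cost-sensitive Classification

The utility is a linear combination of the probabilities of true and false positives and negatives,

$$\mathcal U(f)=a_{11}TP(f)+a_{10}FP(f)+a_{01}FN(f)+a_{00}TN(f),$$

all computed under $D$. Its supremum is $\mathcal U^*$. Put

$$c=a_{11}+a_{00}-a_{10}-a_{01},\qquad \theta=\frac{a_{00}-a_{10}}{c},\qquad \alpha=\rho_{-1}+A_\rho\theta .$$

As in NDRT, who write $\delta_D^*$ and $\alpha^*$ for $\theta$ and $\alpha$, we take $c>0$ and $\theta\in(0,1)$. Then $\alpha\in(0,1)$. Define

$$f^\star=\operatorname{sign}(\eta-\theta),\qquad M_f=\{x:\operatorname{sign}f(x)\ne f^\star(x)\},\qquad u=|\tilde\eta-\alpha|.$$

**Lemma 1** *We have $f^\star=\operatorname{sign}(\tilde\eta-\alpha)$ and, for every $f$,*

$$\mathcal U^*-\mathcal U(f)=c\,\mathbb E\big[|\eta-\theta|\,1_{M_f}\big]=\frac{c}{A_\rho}\,\mathbb E\big[u\,1_{M_f}\big].$$

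**Proof** Predicting $+1$ instead of $-1$ at $x$ gains $(a_{11}-a_{01})\eta+(a_{10}-a_{00})(1-\eta)=c(\eta-\theta)$. So $f^\star$ is optimal, and disagreeing with it costs $c|\eta-\theta|$. Finally, $\tilde\eta-\alpha=A_\rho(\eta-\theta)$. ■

**Notation.** For a loss $\lambda(t,y)$ and a distribution $P$, let

$$R_{\lambda,P}(f)=\mathbb E_{(X,Y)\sim P}\,\lambda(f(X),Y),\qquad \mathcal E_{\lambda,P}(f)=R_{\lambda,P}(f)-\inf_g R_{\lambda,P}(g),$$

where $g$ ranges over all measurable functions. For $\gamma\in(0,1)$, the weighted version of a loss $\ell$ is

$$\ell_\gamma(t,y)=\big((1-\gamma)1_{\{y=1\}}+\gamma1_{\{y=-1\}}\big)\,\ell(t,y).$$

For a margin loss we write $\ell(t,y)=\ell(yt)$.

We fix a class $\mathcal F$ of integrable functions, with Rademacher complexity

$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(X_i),$$

where the $\epsilon_i$ are independent uniform signs. As usual, empirical minimizers are assumed to exist, and they and all suprema are assumed measurable. We may suppose $\mathfrak R(\mathcal F)<\infty$, since otherwise the bounds are trivial. Averaging out $\epsilon_2,\dots,\epsilon_n$ gives $\mathbb E\sup_{f,g\in\mathcal F}(f-g)(X)\le2n\mathfrak R(\mathcal F)$, so the suprema over $\mathcal F$ below are integrable.

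A loss $\lambda$ has *spread at most $B$*, where $B>0$, if $|\lambda(f(x),y)-\lambda(g(x),y)|\le B$ for all $f,g\in\mathcal F$ and all $x,y$. A loss whose values on $\mathcal F$ lie in $[0,1]$ has spread at most 1.

We use one outside result, Hoeffding's lemma (Hoeffding, 1963): if a random variable $W$ lies in an interval of length $2B$, then $\mathbb Ee^{sW}\le e^{s\mathbb EW+s^2B^2/2}$ for all real $s$.

## 4. Approach of Unbiased Surrogates

Both approaches minimize a Lipschitz loss on the noisy sample, so one estimation bound serves for both. For $\delta\in(0,1)$, write

$$\varepsilon_n(K)=2K\,\mathfrak R(\mathcal F)+2B\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Lemma 2** *Let $\lambda(t,y)$ be $K$-Lipschitz in $t$ with spread at most $B$, and let $\hat f$ minimize $\sum_i\lambda(f(X_i),\tilde Y_i)$ over $\mathcal F$. With probability at least $1-\delta$,*

$$R_{\lambda,D_\rho}(\hat f)\le\inf_{f\in\mathcal F}R_{\lambda,D_\rho}(f)+\varepsilon_n(K).$$

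**Proof** Fix $f_0\in\mathcal F$. Put $h_f(x,y)=\lambda(f(x),y)-\lambda(f_0(x),y)\in[-B,B]$ and $\bar h_f=\mathbb Eh_f(Z)$. For any bounded family of numbers $(b_f)_{f\in\mathcal F}$,

$$
\begin{aligned}
\mathbb E\sup_f\{b_f+\bar h_f-h_f(Z)\}
&\le\sup_f\{\tfrac12b_f+\bar h_f\}+\mathbb E\sup_g\{\tfrac12b_g-h_g(Z)\}\\
&\le\mathbb E\sup_{f,g}\{\tfrac12(b_f+b_g)+h_f(Z)-h_g(Z)\}\\
&\le\mathbb E\sup_{f,g}\{\tfrac12(b_f+b_g)+Kf(X)-Kg(X)\}\\
&=\mathbb E\sup_f\{b_f+2K\epsilon f(X)\}.
\end{aligned}\tag{1}
$$

The second line bounds a supremum of means by the mean of the supremum. The third uses $h_f(Z)-h_g(Z)\le K|f(X)-g(X)|$, and drops the absolute value because $f$ and $g$ can be swapped. The last is the average over the two values of an independent sign $\epsilon$.

For $0\le k\le n$, define

$$V_k=\mathbb E\Big[\sup_f\Big\{\sum_{i\le k}\big(\bar h_f-h_f(Z_i)\big)+2K\sum_{i>k}\epsilon_if(X_i)\Big\}\,\Big|\,Z_1,\dots,Z_k\Big].$$

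Applying (1), with $b_f$ the sum of the terms with $i\ne k$, gives $\mathbb E[V_k\mid Z_1,\dots,Z_{k-1}]\le V_{k-1}$. Changing $Z_k$ moves $V_k$ by at most $2B$. Hoeffding's lemma, applied conditionally at each step, therefore gives $\mathbb Ee^{s(V_n-V_0)}\le e^{ns^2B^2/2}$ for $s>0$. Take $s=B^{-1}\sqrt{2\log(1/\delta)/n}$. By Markov's inequality, with probability at least $1-\delta$,

$$V_n\le V_0+B\sqrt{2n\log(1/\delta)}=n\,\varepsilon_n(K).$$

Since $\sum_ih_{\hat f}(Z_i)\le0$, we have $V_n/n\ge\bar h_{\hat f}=R_{\lambda,D_\rho}(\hat f)-R_{\lambda,D_\rho}(f_0)$. So the event $R_{\lambda,D_\rho}(\hat f)>R_{\lambda,D_\rho}(f_0)+\varepsilon_n(K)$ has probability at most $\delta$. As the risk of $f_0$ decreases to the infimum, these events increase to the event that the lemma fails. ■

The rest of this section recovers Theorem 9 of NDRT and is not needed for the main theorem. Their unbiased surrogate is

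$$\tilde\ell_\gamma(t,y)=\frac{(1-\rho_{-y})\,\ell_\gamma(t,y)-\rho_y\,\ell_\gamma(t,-y)}{A_\rho}.$$

Here $\ell$ need not be convex, so calibration is a hypothesis. Let

$$C(p,t)=p\,\ell_\theta(t,1)+(1-p)\,\ell_\theta(t,-1),\qquad H(p)=\inf_{t:\,t(p-\theta)\le0}C(p,t)-\inf_tC(p,t).$$

Following Scott (2012), $\ell_\theta$ is *$\theta$-calibrated* if $H(p)>0$ for all $p\in[0,1]\setminus\{\theta\}$.

**Theorem 3** *Let $\ell(t,y)\ge0$ be $L$-Lipschitz in $t$, let $\tilde\ell_\gamma$ have spread at most $B$, and let $\hat f$ minimize $\sum_i\tilde\ell_\gamma(f(X_i),\tilde Y_i)$ over $\mathcal F$. Put $L_\rho=(1+|\rho_{+1}-\rho_{-1}|)L/A_\rho$. With probability at least $1-\delta$,*

$$R_{\ell_\gamma,D}(\hat f)\le\inf_{f\in\mathcal F}R_{\ell_\gamma,D}(f)+\varepsilon_n(L_\rho).$$

*If $\gamma=\theta$ and $\ell_\theta$ is $\theta$-calibrated, then on the same event*

$$\mathcal U^*-\mathcal U(\hat f)\le\xi\Big(\inf_{f\in\mathcal F}\mathcal E_{\ell_\theta,D}(f)+\varepsilon_n(L_\rho)\Big),$$

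*where $\xi$ is nondecreasing, depends only on $\ell,\theta,c$, and satisfies $\xi(0)=\xi(0+)=0$.*

**Proof** Expanding gives $(1-\rho_y)\tilde\ell_\gamma(t,y)+\rho_y\tilde\ell_\gamma(t,-y)=\ell_\gamma(t,y)$, so $R_{\tilde\ell_\gamma,D_\rho}=R_{\ell_\gamma,D}$. As $\tilde\ell_\gamma$ is $L_\rho$-Lipschitz, the first claim is Lemma 2.

The second follows from the usual compactness argument (Steinwart, 2007; Scott, 2012). Fix $r>0$. On each closed interval making up $\{p\in[0,1]:|p-\theta|\ge r\}$, both terms of $H$ are finite infima of fixed families of affine functions. They are concave and upper semicontinuous, hence continuous. So $H\ge\kappa_r$ on this set for some $\kappa_r>0$, and $|p-\theta|\le r+H(p)/\kappa_r$ on all of $[0,1]$.

Selecting at each $x$ the first nearly optimal score in an enumeration of the rationals shows that $\inf_gR_{\ell_\theta,D}(g)=\mathbb E\inf_tC(\eta,t)$. Since $f\cdot(\eta-\theta)\le0$ on $M_f$, we get $\mathbb E[H(\eta)1_{M_f}]\le\mathcal E_{\ell_\theta,D}(f)$. By Lemma 1, we may take $\xi(z)=c\inf_{r>0}(r+z/\kappa_r)$. ■

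## 5. Approach of Weighted Surrogates

Let $\ell:\mathbb R\to[0,\infty)$ be convex and differentiable at 0, with $\ell'(0)<0$. Define

$$d(t)=\ell(0)-\ell(t),\qquad e(t)=\ell(t)+\ell(-t)-2\ell(0).$$

The graph of $\ell$ lies above its tangent at 0, so $e\ge0$ everywhere and $d(t)\le0$ for $t\le0$. Moving a score from 0 a distance $t$ in the correct direction will earn a multiple of $d(t)$ and cost a multiple of $e(t)$. As $t\downarrow0$ the gain dominates, because

$$d(t)/t\to-\ell'(0)>0,\qquad e(t)/t\to0.\tag{2}$$

With $\beta=\min(\alpha,1-\alpha)$, define for $z\ge0$

$$\zeta(z)=c\,\inf_t\ \frac{z+\alpha(1-\alpha)\,e(t)}{d(t)+\beta\,e(t)},\tag{3}$$

where $t$ ranges over the reals that make the denominator positive. By (2), these include all small $t>0$. As an infimum of nonnegative increasing affine functions, $\zeta$ is nonnegative, nondecreasing and concave. Letting $z\downarrow0$ and then $t\downarrow0$ shows that $\zeta(0)=\zeta(0+)=0$. In particular, $\zeta$ is continuous.

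**Lemma 4** *For every $f$ of finite $\ell_\alpha$-risk under $D_\rho$,*

$$\mathcal U^*-\mathcal U(f)\le\frac1{A_\rho}\,\zeta\big(\mathcal E_{\ell_\alpha,D_\rho}(f)\big).$$

**Proof** Given $X=x$, the expected loss is $(1-\alpha)\tilde\eta\,\ell(f)+\alpha(1-\tilde\eta)\,\ell(-f)$. The two coefficients differ by $\tilde\eta-\alpha$, so the larger belongs to the label $f^\star(x)$. Call them $m+u$ and $m$. The smaller is either $\alpha(1-\alpha-u)$ or $(1-\alpha)(\alpha-u)$, so

$$0\le m\le\alpha(1-\alpha)-\beta u.\tag{4}$$

In terms of $v=f^\star(x)f(x)$, the expected loss at $x$ minus that of the score 0 is

$$(m+u)\ell(v)+m\,\ell(-v)-(2m+u)\ell(0)=m\,e(v)-u\,d(v).\tag{5}$$

On $M_f$ we have $v\le0$, so (5) is nonnegative there.

Let $g$ equal $tf^\star$ on $M_f$ and $f$ elsewhere. For $g$, the quantity (5) equals $m\,e(t)-u\,d(t)$ on $M_f$. Hence, by (4),

$$
\begin{aligned}
\mathcal E_{\ell_\alpha,D_\rho}(f)\ \ge\ R_{\ell_\alpha,D_\rho}(f)-R_{\ell_\alpha,D_\rho}(g)
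&\ge\mathbb E\big[(u\,d(t)-m\,e(t))\,1_{M_f}\big]\\
&\ge\big(d(t)+\beta e(t)\big)\,\mathbb E[u1_{M_f}]-\alpha(1-\alpha)\,e(t).
\end{aligned}
$$

Solve for $\mathbb E[u1_{M_f}]$, take the infimum over the $t$ allowed in (3), and apply Lemma 1. ■

The main theorem, Theorem 18 of NDRT, now follows.

**Theorem 5** *Let $\ell:\mathbb R\to[0,\infty)$ be convex and $L$-Lipschitz with $\ell'(0)<0$, and let $\ell_\alpha$ have spread at most $B$. Let $\hat f$ minimize $\sum_i\ell_\alpha(f(X_i),\tilde Y_i)$ over $\mathcal F$. With $\zeta$ as in (3), with probability at least $1-\delta$,*

$$\mathcal U^*-\mathcal U(\hat f)\le\frac1{A_\rho}\,\zeta\left(\inf_{f\in\mathcal F}R_{\ell_\alpha,D_\rho}(f)-\inf_fR_{\ell_\alpha,D_\rho}(f)+2L\,\mathfrak R(\mathcal F)+2B\sqrt{\frac{\log(1/\delta)}{2n}}\right).$$

**Proof** The loss $\ell_\alpha$ is $L$-Lipschitz, so Lemma 2 bounds $\mathcal E_{\ell_\alpha,D_\rho}(\hat f)$ by the argument of $\zeta$. Apply Lemma 4. ■

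For the hinge loss, $d(1)=1$ and $e(1)=0$. Thus $\zeta(z)\le cz$, which is the guarantee for biased SVM.

### 5.1 Comparison with the original bound

Let $R_{\gamma,P}$ denote the risk under $P$ of the weighted 0-1 loss, which charges $1-\gamma$ for a false negative and $\gamma$ for a false positive. In place of our $\zeta$, NDRT use $c\psi^{-1}$, where $\psi$ is Scott's transform. No transform that is valid for all distributions improves on (3).

**Proposition 6** *Let $\psi$ be strictly increasing on $[0,1-\beta]$ with $\psi(0)=0$. Suppose that $\psi\big(R_{\alpha,P}(f)-\inf_gR_{\alpha,P}(g)\big)\le\mathcal E_{\ell_\alpha,P}(f)$ for all $P$ and $f$. Then $\zeta\le c\psi^{-1}$ on the range of $\psi$.*

**Proof** Fix $r\in(0,1-\beta]$. Let $P$ have a single instance, whose label is positive with probability $\alpha+r$ if $\alpha\le1/2$, and $\alpha-r$ otherwise. With $P$ in place of $D_\rho$, we have $u=r$, and the upper bound in (4) is an equality. A score of the wrong sign has excess weighted 0-1 risk $r$. Letting that score tend to 0 and using (5) gives

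$$\psi(r)\le\sup_t\big\{r\,(d(t)+\beta e(t))-\alpha(1-\alpha)e(t)\big\}.$$

If $0\le z<\psi(r)$, some $t$ therefore satisfies $z+\alpha(1-\alpha)e(t)<r(d(t)+\beta e(t))$, and so $\zeta(z)<cr$. By continuity, $\zeta(\psi(r))\le cr$. The case $r=0$ is $\zeta(0)=0$. ■

**Remark 7** *Our proof bypasses Theorem 16 of NDRT, which says that $R_{\alpha,D_\rho}(f)-A_\rho R_{\theta,D}(f)$ does not depend on $f$. That theorem also follows from $\tilde\eta-\alpha=A_\rho(\eta-\theta)$, because*

$$R_{\alpha,D_\rho}(f)=(1-\alpha)\mathbb E\tilde\eta-\mathbb E\big[(\tilde\eta-\alpha)1_{\{f>0\}}\big],\qquad R_{\theta,D}(f)=(1-\theta)\mathbb E\eta-\mathbb E\big[(\eta-\theta)1_{\{f>0\}}\big].$$

## 6. Examples

Read literally, the printed Theorem 18 asks only for a nondecreasing function vanishing at 0. The function $c\,1_{\{z>0\}}$ meets that requirement trivially, since the deficit never exceeds $c$. The content of the theorem is that the function tends to 0 at the origin and depends only on $\ell$, $\alpha$ and $c$. For such a function, both corrections from Section 1 are necessary.

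In both examples there is no noise, the utility is accuracy, $\ell$ is the hinge loss, $\mathcal X=\{1,2\}$, $Y\equiv1$ and $\mathcal F=\{f,g\}$.

*The approximation error must use the surrogate.* Let $X$ be uniform, $f\equiv1/4$, $g(1)=1$ and $g(2)=0$. All weighted losses lie in $[0,1]$. Since $f$ classifies perfectly, the weighted 0-1 approximation error is zero, and the printed bound tends to 0 for fixed $\delta$. But $f$ and $g$ have hinge risks $3/4$ and $1/2$. So with probability tending to 1 the learner returns $g$, whose deficit is $1/2$.

*The size of the loss must enter.* For $n\ge2$, let $P(X=2)=\delta=n^{-2}$, $f(1)=1$, $f(2)=-n$ and $g\equiv0$. Both kinds of approximation error tend to 0. So do $\log(1/\delta)/n$ and $\mathfrak R(\mathcal F)\le\sqrt{\mathbb Ef(X)^2/n}\le\sqrt{2/n}$. With probability greater than $\delta$, however, the sample contains the point 2. Then $f$ has total hinge loss at least $n+1$, against $n$ for $g$. The learner returns $g$, whose deficit is 1.

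## 7. Conclusions and Future Work

The noise tolerance of weighted convex losses rests on three elementary facts. Noise multiplies the distance to the decision threshold by $A_\rho$. A score of the wrong sign is no better than the score 0. A small step from 0 in the correct direction gains to first order and costs only $o(t)$. Together with one supermartingale, these facts give the guarantee of NDRT with an explicit and optimal calibration function. It would be interesting to find an equally direct comparison for multiclass noise, or for utilities such as the $F$-measure that are not linear in the confusion matrix.
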